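# Distributed Resilient Observers by Set Intersection: For Linear Plants Three Samples Suffice, and Existence with Fewer Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when agents that intersect their neighbors' set-valued estimates can track a plant driven by arbitrary unknown inputs. The network is fixed and strongly connected, with one communication round per time step. For linear plants we find a sharp threshold. If any distributed algorithm can stably estimate the state and the previous input, then so can an interval observer that exchanges bounds on the last three state-input pairs. With $n$ states and $p$ inputs, each agent broadcasts at most $3(n+p)$ intervals. If the exchanged sets describe only the state, one pair, or two pairs, then the existence of a stable intersection observer is undecidable, already for two, four and six agents, respectively. For state-only exchange under a local rank condition, we give an exact existence criterion and show that finitely many intervals can achieve stability whenever arbitrary sets can. With exact sets, three pairs also suffice for globally Lipschitz plants that satisfy a reversibility condition. Without that condition, no fixed number of pairs suffices on all networks.

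## I. Introduction

Safety-critical cyber-physical systems need guaranteed bounds on their state, even when an adversary controls some of their inputs. In a sensor network, a natural way to combine such bounds is to intersect them. Intersection preserves correctness, needs no weights or routing, and is unaffected when the same information arrives twice. It is less clear whether it keeps enough information for the bounds to stay tight.

*Literature review.* Khajenejad, Brown and Martínez [1], building on [2], [3], introduced distributed input and state interval observers that fuse by intersection. They characterize the stability of a comparison system through a lower spectral radius, and they search for gains by mixed-integer programming. When that search fails, the cause could be the coordinates, the use of boxes, or the architecture itself. This leaves open which plants and networks admit such an observer.

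Without unknown inputs, collective detectability is the right condition for linear distributed observers on strongly connected graphs [4], [5]. Li et al. [6] showed that it also keeps the exact intersection filter bounded when the linear dynamics are invertible. With unknown inputs, the centralized problem was solved by Hautus [7]. The distributed designs in [1], [8] impose a rank condition on every agent. Zhao et al. [9], [10] remove that condition for state estimation. In discrete time, they use an inner communication loop and obtain error bounds that depend on the size of the state.

Our negative results descend from the undecidability of boundedness for matrix products [11], [12], recently carried to continuous time in [13]. Decentralized observation is also known to be undecidable for discrete-event systems [14], [15]. To our knowledge, no such result was known for distributed observers of linear time-invariant plants. Our constructions use subspace recursions in the style of [16], and redundant coordinates as in the theory of polyhedral Lyapunov functions [17].

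*Contribution.* We classify intersection observers by their *depth*, the number of consecutive state-input pairs that an exchanged set describes. Depth zero means that only state sets are propagated, as in [1], [6]. The following results hold on fixed strongly connected networks.

1) For linear plants, depth three succeeds whenever any distributed input and state observer does (Theorem 1). The observer is an explicit interval observer, and the bound on its message length is independent of the network. Under the rank assumption of [1], depth one is enough.

2) For linear plants under that rank assumption, we characterize when depth zero succeeds (Theorem 2). The criterion concerns products of the *inverses* of the agents' local dynamics.

3) At depths zero, one and two, existence is undecidable, even among linear plants for which depth three succeeds (Theorem 3). The depth-zero case uses two agents and satisfies the bounded-Jacobian and rank assumptions of [1].

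4) With exact sets, the depth-three result extends to reversible globally Lipschitz plants (Theorem 4). It fails in general without reversibility.

## II. Preliminaries

*Notation.* We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. For a matrix $M$, let $M^\oplus=\max(M,0)$, $M^\ominus=M^\oplus-M$ and $|M|=M^\oplus+M^\ominus$. For a subspace $S$, $S^\perp$ is the space of rows that vanish on $S$. For a subspace $\mathcal R\subseteq\mathbb R^q\times\mathbb R^q$, let
$$\mathcal R[S]=\{\xi^+:(\xi,\xi^+)\in\mathcal R\text{ for some }\xi\in S\}.$$
We use the elementary identity
$$\big(\mathcal R\cap(S\times\mathbb R^q)\big)^\perp=\mathcal R^\perp+(S^\perp\times\{0\}).\tag{1}$$

**Proposition 1** ([18, Lemma 1]). *If $\underline z\le z\le\overline z$, then $M^\oplus\underline z-M^\ominus\overline z\le Mz\le M^\oplus\overline z-M^\ominus\underline z$.*

**Proposition 2** (Post Correspondence Problem [19]). *Given five pairs of words $(a_m,b_m)$ over a two-letter alphabet, it is undecidable whether some nonempty sequence $m_1,\dots,m_t$ satisfies $a_{m_1}\cdots a_{m_t}=b_{m_1}\cdots b_{m_t}$.*

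## III. Problem Formulation

Agents $i=1,\dots,N$ observe the plant
$$x_{k+1}=f(x_k,w_k)+Gd_k,\qquad y^i_k=C^ix_k+H^id_k+v^i_k,\tag{2}$$
where $x_k\in\mathbb R^n$ and $d_k\in\mathbb R^p$. The unknown input $d_k$ is arbitrary and may be unbounded. The agents know data $(\hat x_0,r,\delta)$ such that
$$\|x_0-\hat x_0\|\le r,\qquad\|w_k\|\le\delta,\qquad\|v^i_k\|\le\delta .$$
We call the plant *linear* if $f(x,w)=Ax+w$. All signals are set to zero at negative times.

Agent $i$ receives messages from a set $\mathcal N_i$ that contains $i$. Put $\mathcal N_i^1=\mathcal N_i$ and $\mathcal N_i^{a+1}=\bigcup_{j\in\mathcal N_i}\mathcal N_j^a$. The following is assumed throughout.

**Assumption 1.** *The map $f$ is globally Lipschitz, and the communication graph is fixed and strongly connected.*

**Definition 1** (Stable Distributed Observer). At each time $k\ge0$, every agent reads its output, sends one message, receives its neighbors' messages, and returns a set. Such an algorithm is a *stable state observer* if every returned set contains $x_k$ and has diameter at most
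$$c(\lambda^kr+\delta).\tag{3}$$
Here $c$ and $\lambda\in(0,1)$ are independent of $k$, the data and the trajectory. It is a *stable input and state observer* if the same holds with $(x_k,d_{k-1})$ in place of $x_k$.

This is an exponential form of the collective input-to-state stability of [1], where bounds on $d_{k-1}$ also use outputs from time $k$. Our negative results hold even if one asks only for convergence when $\delta=0$.

We use four conditions.

- **(CD)** *Collective strong detectability.* There are $c$ and $\lambda\in(0,1)$ with the following property for all $\delta$ and $k$. Any two trajectories with noise bounded by $\delta$, and with identical outputs at all agents on $[0,k]$, satisfy $\|x_k-x'_k\|\le c(\lambda^k\|x_0-x_0'\|+\delta)$. This is an unknown-input form of incremental detectability [20].

- **(MP)** *Minimum phase,* for linear plants. Every invariant zero satisfies $|z|<1$. Here $z\in\mathbb C$ is an *invariant zero* if some complex $x\ne0$ and $d$ satisfy $zx=Ax+Gd$ and $C^ix+H^id=0$ for all $i$.

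- **(R2)** *Two-hop rank condition.* For every $i$ and all $d,d'\in\mathbb R^p$,
$$\big[\,H^jd=0\ \ \forall j\in\mathcal N_i^2,\quad C^jGd+H^jd'=0\ \ \forall j\in\mathcal N_i\,\big]\ \Longrightarrow\ d=0 .$$

- **(R0)** *Local rank condition.* The same implication holds with both $\mathcal N_i^2$ and $\mathcal N_i$ replaced by $\{i\}$. This is Assumption 2 of [1], and it implies (R2).

Our benchmark is an algorithm that forwards every measurement to every agent. It gives a network version of the conditions in [7].

**Proposition 3** (Benchmark). *A stable input and state observer, with unrestricted messages and memory, exists if and only if (CD) and (R2) hold.*

*Proof.* See Appendix A. ∎

**Problem 1.** Determine when fusion by intersection attains this benchmark, and what the exchanged sets must describe.

## IV. Distributed Framer Design

### A. Intersection Observers

Write $\zeta_k=(x_k,d_k)$. A candidate pair $(x,d)$ at time $k$ *fits* agent $j$ if $\|y^j_k-C^jx-H^jd\|\le\delta$. For $k\ge1$, it *follows* a candidate $(x',d')$ at time $k-1$ if $x=f(x',w)+Gd'$ for some $\|w\|\le\delta$. For $k=0$, it follows $(x',d')$ if $(x',d')=0$ and $\|x-\hat x_0\|\le r$.

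At depth $\ell\ge1$, the agents exchange sets for the window $\xi_k=(\zeta_{k-\ell+1},\dots,\zeta_k)$. At depth zero, $\xi_k=x_k$. Let $q$ be the dimension of $\xi_k$.

***Step i) Propagation and Measurement Update.*** Agent $j$ maps a set $\mathcal X$ of candidates for $\xi_{k-1}$ to a set $U^j_k(\mathcal X)$ of candidates for $\xi_k$.

- For $\ell\ge1$, take any window in $\mathcal X$. Append any pair that follows its last entry and fits $j$, and drop the oldest entry.
- For $\ell=0$, collect the states of all pairs that fit $j$ at time $k$ and follow some $(x',d')$, where $x'\in\mathcal X$ and $(x',d')$ fits $j$ at time $k-1$.

***Step ii) Network Update.*** Agent $i$ keeps a set
$$\mathcal X^i_k\supseteq\bigcap_{j\in\mathcal N_i}U^j_k(\mathcal X^j_{k-1}),\qquad 0\in\mathcal X^i_{-1}.\tag{4}$$

**Definition 2** (Intersection Observer). An *intersection observer of depth $\ell$* is a distributed algorithm whose sets satisfy (4). It returns their projections on $x_k$, or on $(x_k,d_{k-1})$ if $\ell\ge2$ and the input is wanted. The *exact* observer $\mathcal E^i_k$ has equality in (4) and $\mathcal E^i_{-1}=\{0\}$.

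The inclusion permits any outer approximation, such as boxes in any coordinates, zonotopes or ellipsoids. The observer of [1] has depth zero for every choice of gains, because its input framers are not fed back into the state recursion.

**Lemma 1.** *Every intersection observer satisfies $\xi_k\in\mathcal E^i_k\subseteq\mathcal X^i_k$. If $\ell\ge1$, then in each element of $\mathcal E^i_k$ the entries at negative times vanish, and the entry at time $k-b\ge0$ fits every agent in $\mathcal N_i^{b+1}$.*

*Proof.* Use induction on $k$, the monotonicity of $U^j_k$, and the definition of $\mathcal N_i^{b+1}$. ∎

Each element of $\mathcal E^i_k$ has a *predecessor* in $\mathcal E^j_{k-1}$ for every $j\in\mathcal N_i$. Different neighbors may use different predecessors. This is how intersection loses information: a false candidate survives when each neighbor can explain it, even if no explanation satisfies them all.

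### B. Interval Framers for Linear Plants

Let $\mathcal R_j$ be the subspace of pairs $(\xi,\xi^+)$ with $\xi^+\in U^j_k(\{\xi\})$, when $k\ge1$, $\delta=0$ and the outputs are zero. Suppose that matrices $\Phi^j$ and $M^{jl}$ satisfy
$$\Phi^j\xi^+=\sum_{l\in\mathcal N_j}M^{jl}\Phi^l\xi\qquad\text{for all }(\xi,\xi^+)\in\mathcal R_j.\tag{5}$$

Let $\eta^j_k$ stack $x_k-Ax_{k-1}-Gd_{k-1}$ and the noiseless outputs $C^jx_t+H^jd_t$ used in Step i). Agent $j$ knows a box $[\underline\eta^j_k,\overline\eta^j_k]$ that contains $\eta^j_k$. Its width is at most $2\max(r,\delta)$ for $k=0$ and at most $2\delta$ afterwards.

The difference between the two sides of (5) is a linear function of the pairs $\zeta_t$ involved in Step i), and it vanishes whenever $\eta^j_k=0$. It therefore equals $\Psi^j\eta^j_k$ for some matrix $\Psi^j$. Proposition 1 then gives an upper framer for $\Phi^j\xi_k$:
$$\overline z^j_k=\sum_{l\in\mathcal N_j}\Big[(M^{jl})^\oplus\overline z^l_{k-1}-(M^{jl})^\ominus\underline z^l_{k-1}\Big]+(\Psi^j)^\oplus\overline\eta^j_k-(\Psi^j)^\ominus\underline\eta^j_k.\tag{6}$$
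The lower framer $\underline z^j_k$ is obtained by exchanging upper and lower bars. Both start from zero at $k=-1$. A row of $\Phi^j$ that only agent $j$ uses is *private* and is not transmitted.

**Definition 3** (Schur Design). A solution of (5) is a *Schur design* if

- $|M|$ is Schur stable, where $M=[M^{jl}]$ and $M^{jl}=0$ for $l\notin\mathcal N_j$; and
- for every $i$, $x_k$ is a linear function of $(\Phi^j\xi_k)_{j\in\mathcal N_i}$.

It *recovers the input* if $d_{k-1}$ is also such a function.

**Lemma 2.** *A Schur design yields a stable intersection observer for the state, and also for the input if it recovers the input.*

*Proof.* Let $\mathcal X^i_k$ be the set of windows that respect all intervals held by agent $i$. The derivation of (6) applies to every candidate in Step i), so (4) holds. The stacked widths satisfy $e_k\le|M|e_{k-1}+c\delta\mathbf 1$ for $k\ge1$, and $\|e_0\|\le c(r+\delta)$. This gives (3). ∎

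### C. Limit Subspaces

Consider the recursion
$$S^i_0=\mathbb R^q,\qquad S^i_t=\bigcap_{j\in\mathcal N_i}\mathcal R_j[S^j_{t-1}].\tag{7}$$
The agents can run it by exchanging bases with their neighbors. The subspaces decrease, so after at most $Nq$ steps they reach limits $S^i=\bigcap_{j\in\mathcal N_i}\mathcal R_j[S^j]$. The next lemma reduces synthesis to these limits.

**Lemma 3** (Reduction). *Suppose that matrices $\Theta^j$ and $\Lambda=[\Lambda^{jl}]$, possibly empty, satisfy*
$$\Theta^j\xi^+=\sum_{l\in\mathcal N_j}\Lambda^{jl}\Theta^l\xi\qquad\text{whenever }(\xi,\xi^+)\in\mathcal R_j,\ \xi\in S^j,\tag{8}$$
*and that $|\Lambda|$ is Schur stable. Suppose also that, on each $S^i$, the state is a linear function of $(\Theta^j\xi)_{j\in\mathcal N_i}$. Then adding at most $q$ rows to each $\Theta^j$ gives a Schur design. It recovers the input if $d_{k-1}$ is also such a function on each $S^i$.*

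*Proof.* See Appendix B. ∎

## V. Distributed Resilient Observer Synthesis and Its Limits

### A. Three Samples Suffice

**Theorem 1.** *For a linear plant, the following are equivalent.*

*(a) Some stable distributed input and state observer exists.*

*(b) Conditions (MP) and (R2) hold.*

*(c) There is a depth-three Schur design that recovers the input, in which each agent broadcasts at most $3(n+p)$ intervals per step.*

*If (MP) and (R0) hold, there is a depth-one Schur design with at most $n+p$ broadcast intervals per agent. If in addition all $H^i=0$, there is a depth-zero Schur design with at most $n$.*

*Proof.* See Appendix C. ∎

The theorem bounds the broadcast rows only. The private rows filter the stable zero dynamics, and they are absent when there are no nonzero invariant zeros. Under (R0), each agent can also bound $d_{k-1}$ from its own state framers and outputs, as in [1].

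### B. Exchanging Only State Sets

Consider depth zero under (R0). The relation $\mathcal R_j$ consists of the pairs $(x,x^+)$ for which some $d,d'$ satisfy
$$x^+=Ax+Gd,\qquad C^jx+H^jd=0,\qquad C^jx^++H^jd'=0.\tag{9}$$
By (R0), $x$ determines $d$. Hence $d=K^jx$ and $x^+=A^jx$, where $K^j$ and $A^j=A+GK^j$ are linear maps on a subspace $D_j$.

Let $X$ be the largest subspace with $X\subseteq\mathcal R_j[X]$ for all $j$. Appendix C shows that each $A^j$ restricts to a bijection of $X$. Denote its inverse by $B_j$.

A *walk* is a nonempty sequence $\pi=(j_1,\dots,j_t)$ with $j_{a+1}\in\mathcal N_{j_a}$. It *enters* $i$ if $j_1\in\mathcal N_i$. Put $B_\pi=B_{j_t}\cdots B_{j_1}$.

**Theorem 2.** *For a linear plant satisfying (R0), the following are equivalent.*

*(a) Some depth-zero intersection observer has diameters that tend to zero whenever $\delta=0$.*

*(b) There is a depth-zero Schur design.*

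*(c) For every agent $i$ and every nonzero $x\in X$, the set $\{B_\pi x:\pi\text{ enters }i\}$ is unbounded.*

*If (c) fails, there are an agent $i$ and $c>0$ such that, along the zero trajectory with $\hat x_0=0$, every depth-zero intersection observer has $\operatorname{diam}\mathcal X^i_k\ge c(r+k\delta)$.*

*Proof.* See Appendix D. ∎

Condition (c) says that a false state is eventually rejected when, along some walk, its explanation requires an arbitrarily large past state.

### C. Undecidability Below Depth Three

We need a version of the result of [11] with invertible matrices and a gap between the two outcomes.

**Lemma 4.** *From an instance of the problem in Proposition 2, one can compute invertible $B_1,B_2\in\mathbb Q^{n\times n}$, $n\le48$, with the following properties.*

*(i) If the instance has no solution, the set of all products of $B_1,B_2$ is bounded.*

*(ii) If it has a solution, every nonzero vector has an unbounded orbit under these products.*

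*(iii) There are no complex $x\neq0$ and $\mu$ with $B_1x=B_2x=\mu x$.*

*Proof.* See Appendix E. ∎

Let $\mathcal P_\ell$ be the bidirectional path on $N=2\ell+2$ agents in which only the two end agents, called the *sensors*, have outputs. No window of depth $\ell\ge1$ on this path is checked against both sensors.

**Lemma 5** (Conflicting Explanations). *Consider (2) on $\mathcal P_\ell$, with $\ell\ge1$ and $f(0,0)=0$. Let $P$ be a subset of the unit box. Suppose that for each $x\in P$ and each sensor $s$ there is $(x',d')\in P\times\mathbb R^p$ with*
$$x=f(x',0)+Gd',\qquad C^sx'+H^sd'=0 .$$
*Take the zero trajectory and $(\hat x_0,r,\delta)=(0,1,0)$. Then, at all times, the exact depth-$\ell$ state estimate of agent 1 contains every $x\in P$ with $C^1x\in\operatorname{im}H^1$.*

*Proof.* See Appendix F. ∎

**Theorem 3.** *Fix $\ell\in\{0,1,2\}$. Given a rational linear plant on $\mathcal P_\ell$, it is undecidable whether some intersection observer of depth $\ell$ is a stable state observer.*

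*This remains true for plants with $n=p\le48$ that satisfy (R2), have no invariant zeros, and satisfy (R0) when $\ell=0$. It also remains true if stability is replaced by convergence for $\delta=0$.*

*Proof.* See Appendix G. ∎

By Theorem 1, every plant in this restricted class has a stable interval observer of depth three. So three is the least depth that attains the benchmark for all linear plants.

**Corollary 1.** *Among two-agent rational linear plants that satisfy (R0) and have a depth-zero Schur design, no computable function of the plant bounds the smallest number of rows in such a design.*

*Proof.* The matrix $|M|$ is Schur stable exactly when $|M|\omega<\omega$ for some $\omega>0$. For given row counts, the existence of a Schur design is therefore a first-order sentence over the reals, which is decidable [21].

Suppose that a total computable function bounded the number of rows. Testing all row counts up to that bound would decide whether a Schur design exists. By Theorem 2, this contradicts Theorem 3. ∎

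## VI. Nonlinear Dynamics

The proof of Theorem 1 relies on counting dimensions. For nonlinear plants, we replace that argument with a condition that keeps different predecessors close together.

**Definition 4** (Reversibility). The plant is *reversible* if there is $c$ such that, for all $i$, $x$, $x'$ and $d$,
$$\|x-x'\|\le c\Big(\|f(x,0)-f(x',0)+Gd\|+\max_{j\in\mathcal N_i^2}\|C^j(x-x')+H^jd\|\Big).\tag{10}$$

When $G=0$, it is enough that $f(\cdot,0)$ has a Lipschitz inverse. The constant $c$ may be arbitrarily large.

**Theorem 4.** *For a reversible plant, the exact intersection observer of depth three is a stable input and state observer if and only if (CD) and (R2) hold. It therefore succeeds whenever any distributed input and state observer does.*

*Proof.* See Appendix H. ∎

Reversibility is automatic for fine Euler discretizations that satisfy (R2), but it cannot be dropped in general.

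**Proposition 4.** *(i) Let $f(x,w)=x+\tau g(x,w)$ and $G=\tau G_0$, where $g$ is globally Lipschitz and (R2) holds for $G_0$. Then the plant is reversible for all sufficiently small $\tau>0$.*

*(ii) There is a planar $C^1$ plant with bounded Jacobian, two scalar sensors and no unknown input that satisfies (CD) and (R2), and has the following property. For every $\ell\ge1$, no intersection observer of depth $\ell$ on $\mathcal P_\ell$ is stable.*

*Proof.* See Appendix I. ∎

## VII. Illustrative Examples and Comparisons

Both examples use the two-sensor plant
$$x_{k+1}=d_k+w_k,\qquad y^s_k=x_k-B_sd_k+v^s_k,\qquad s=1,2,\tag{11}$$
with invertible $B_1,B_2$. For two adjacent agents, (R0) holds, $X=\mathbb R^n$, and $B_1,B_2$ are the inverse maps of Theorem 2.

### A. A Scalar Plant

Let $B_1=1/2$ and $B_2=1/3$. Then $3y^2_k-2y^1_k$ determines $x_k$ to within $5\delta$. Two adjacent agents obtain this estimate at depth one.

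However, all products of $B_1,B_2$ are bounded. By Theorem 2, every depth-zero observer diverges under noise, whatever its gains or set representation.

Now place the sensors at the ends of a six-agent path. Lemma 5 with $P=[-1,1]$ rules out depth two, while Theorem 1 gives a depth-three design.

### B. A Plant That Benefits from Lifted Coordinates

For two adjacent agents, let
$$B_1=\begin{bmatrix}1/2&2\\0&1/2\end{bmatrix},\qquad B_2=B_1^\top .$$
The design of [1] has no free gains here, because each $H^s$ is invertible. Every row of $|B_s^{-1}|$ sums to at least 2, so every neighbor selection gives an unstable comparison system.

The vectors with bounded orbits form a subspace that is invariant under both matrices. The matrices share no invariant line, and $\operatorname{tr}(B_1B_2)=9/2$, so this subspace is $\{0\}$. Theorem 2 therefore gives a stable depth-zero interval observer.

## VIII. Conclusion and Future Work

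For linear plants with unknown inputs on strongly connected networks, intersecting bounds on three state-input pairs achieves stability whenever any input and state observer does. For shorter windows, no algorithm decides whether intersection can succeed. Under the rank assumption of [1], the remedy is simple: frame the state and the input jointly.

The results concern existence, and we have not optimized the interval widths. The nonlinear theorem uses exact sets. A finite-dimensional version of it, and an extension to time-varying graphs, remain open.

## Appendix

Constants, including those in $O(\cdot)$, depend only on the plant and the graph. A pair $(x,d)$ *nulls* agent $j$ if $C^jx+H^jd=0$. A pair fits or nulls a set of agents if it does so for each member.

### A. Proof of Proposition 3

At time $k$, the set returned by agent $i$ can depend on $y^j_t$ only if $j\in\mathcal N_i^{k-t+1}$.

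*Necessity.* Two trajectories with identical outputs are both admissible for $\hat x_0=x_0$ and $r=\|x_0-x_0'\|$. They produce the same sets, so (3) gives (CD).

Suppose that $(d,d')$ violates (R2) at $i$. Add $\alpha d$ to $d_0$ and $\alpha d'$ to $d_1$, for any $\alpha\in\mathbb R$. This changes nothing that agent $i$ can know at time 1, so its set for $d_0$ is unbounded.

*Sufficiency.* We first prove an estimate that is used again in Appendix H.

**Claim.** Assume (CD) and (R2), and fix a constant $\kappa\ge1$. Let $\zeta'_0,\dots,\zeta'_k$ be candidates, each following the previous one, with $\zeta'_{-1}=0$. Suppose that $\zeta'_t$

- fits $\mathcal N_i$ for $t\le k$;
- fits $\mathcal N_i^2$ for $t\le k-1$;
- fits every agent, with tolerance $\kappa\delta$ in place of $\delta$, for $t\le k-N$.

Then $\|x'_k-x_k\|+\|d'_{k-1}-d_{k-1}\|=O(\lambda^kr+\delta)$.

To prove the claim, let $\Delta$ denote the difference from the true trajectory. For $0\le t\le k-1$, the fits and the Lipschitz property show that the vectors
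$$H^j\Delta d_t\quad(j\in\mathcal N_i^2),\qquad C^jG\Delta d_t+H^j\Delta d_{t+1}\quad(j\in\mathcal N_i)$$
are $O(\|\Delta x_t\|+\delta)$. By (R2), $\Delta d_t$ is a fixed linear function of these vectors. Hence
$$\|\Delta d_t\|+\|\Delta x_{t+1}\|=O(\|\Delta x_t\|+\delta).\tag{12}$$
At $t_0=\max(k-N,0)$ we have $\|\Delta x_{t_0}\|=O(\lambda^kr+\delta)$. This follows from (CD) with noise bound $\kappa\delta$ if $k\ge N$, and from $\|\Delta x_0\|\le2r$ otherwise. At most $N$ applications of (12) prove the claim.

Now let the agents forward all measurements. Let each return the values of $(x_k,d_{k-1})$ on all admissible trajectories consistent with what it has received. These trajectories satisfy the hypotheses of the claim with $\kappa=1$. ∎

### B. Proof of Lemma 3

Put $Y^j_t=\mathcal R_j[S^j_{t-1}]$ for $t\ge1$. The spaces $(Y^j_t)^\perp$ increase with $t$. Choose a basis of their union that is adapted to this chain. It has at most $q$ rows, which we call the *basic rows* of agent $j$. The *level* of a basic row is the least $t$ for which it lies in $(Y^j_t)^\perp$.

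Since $(S^i_t)^\perp=\sum_{j\in\mathcal N_i}(Y^j_t)^\perp$, the basic rows of level at most $t$ of the neighbors of $i$ span $(S^i_t)^\perp$. In particular, all their basic rows together span $(S^i)^\perp$.

Let $\phi$ be a basic row of agent $j$ of level $t$. Then $\phi\xi^+$ vanishes on $\mathcal R_j\cap(S^j_{t-1}\times\mathbb R^q)$. By (1), it agrees on $\mathcal R_j$ with $\psi\xi$ for some $\psi\in(S^j_{t-1})^\perp$. This $\psi$ is a combination of neighbors' basic rows of level less than $t$. So the basic rows satisfy (5) with a matrix $M_0$ that is strictly triangular when ordered by level.

Similarly, (1) shows that on $\mathcal R_j$ the two sides of (8) differ by rows of $(S^j)^\perp$ applied to $\xi$. The basic rows together with $\Theta^j$ therefore satisfy (5), with
$$M=\begin{bmatrix}M_0&0\\ *&\Lambda\end{bmatrix}$$
after reordering. Hence $|M|$ is Schur stable.

Finally, if a row agrees on $S^i$ with a combination of the neighbors' $\Theta^j$, then it differs from that combination by an element of $(S^i)^\perp$. This gives the recovery of the state and of the input. ∎

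### C. Proof of Theorem 1

Lemma 2 gives (c)⇒(a). For (a)⇒(b), Proposition 3 gives (R2) and (CD). If $z$ is an invariant zero with vectors $(x,d)$, then the real and imaginary parts of $z^k(x,d)$ are noise-free trajectories with zero outputs. By (CD) their states tend to zero, so $|z|<1$.

For the three existence statements, let $\chi(\xi)$ be the middle state of the window at depth three, and its only state at depths zero and one. We find a subspace $X$ and a linear map $K:X\to\mathbb R^p$ with the following properties.

- **(P1)** $\hat A=A+GK$ is a bijection of $X$, and $(x,Kx)$ nulls every agent for all $x\in X$.
- **(P2)** If $\xi\in S^j$, then $\chi(\xi)\in X$. If also $(\xi,\xi^+)\in\mathcal R_j$, then $\chi(\xi^+)=\hat A\chi(\xi)$.

*Depth three, under (R2).* Write an element of $S^i$ as $(\zeta_0,\zeta_1,\zeta_2)$, oldest entry first. The fixed-point equation for $S^i$ shows that $x_2=Ax_1+Gd_1$, that $\zeta_2$ nulls $\mathcal N_i$, and that $\zeta_1$ nulls $\mathcal N_i^2$. By (R2), $x_1=0$ forces $d_1=0$. Hence $d_1=K^ix_1$ on $S^i$, for some linear map $K^i$.

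Let $X^i_-$ and $X^i$ be the projections of $S^i$ on $x_1$ and $x_2$. Then $X^i=(A+GK^i)X^i_-$. For $j\in\mathcal N_i$, the entries $(\zeta_0,\zeta_1)$ are the two newest entries of an element of $S^j$, so $X^i_-\subseteq X^j$. Therefore
$$\dim X^i\le\dim X^i_-\le\dim X^j\qquad(j\in\mathcal N_i).$$
Strong connectivity forces equality throughout. Thus $X^i_-=X^j$ for every $j\in\mathcal N_i$, including $j=i$. So all these spaces equal one space $X$, and each $A+GK^i$ is a bijection of $X$.

The third entry now forces the maps to agree. For every $j\in\mathcal N_i$, the predecessor in $S^j$ gives
$$x_0\in X,\qquad d_0=K^jx_0,\qquad x_1=(A+GK^j)x_0 .$$
Taking $j=i$ shows that $x_0$ ranges over all of $X$. Hence $K^j=K^i$ on $X$, and by connectivity there is one common map $K$. Since $\zeta_1=(x_1,Kx_1)$ nulls $i$, (P1) holds. Property (P2) follows from $x_2=\hat Ax_1$.

*Depths zero and one, under (R0).* Use $D_j$, $K^j$ and $A^j$ from (9), and let $X^i$ be the projection of $S^i$ on the state. At either depth, the fixed-point equation gives
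$$X^i\subseteq A^j(X^j\cap D_j)\qquad(j\in\mathcal N_i).$$
As above, all dimensions agree. Hence $X^j\subseteq D_j$ and $X^i=A^jX^j$. The case $i=j$ gives $A^jX^j=X^j$. So all $X^i$ equal one space $X$, and each $A^j$ is a bijection of $X$.

At depth zero, any subspace $X'$ with $X'\subseteq\mathcal R_j[X']$ for all $j$ lies in every $S^i_t$, by induction. So $X$ is the space defined in Section V-B. This part of the argument uses only (R0).

At depth one, let $x\in X$. An element of $S^i$ with state $A^ix$ has a predecessor in $S^i$, and this predecessor must be $(x,K^ix)$. So $(x,K^ix)$ nulls every $j\in\mathcal N_i$. Moreover, $A^ix\in X^j$ gives $C^jA^ix\in\operatorname{im}H^j$. Uniqueness in (9) now yields $K^jx=K^ix$.

At depth zero with all $H^j=0$, we have $X\subseteq\ker C^j$. Hence $C^jG(K^i-K^j)x=C^j(A^i-A^j)x=0$ for $x\in X$, and (R0) gives $K^i=K^j$ on $X$.

In both cases there is a common map $K$, and (P1) and (P2) follow from (9).

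*Construction.* By (P1), the eigenvalues of $\hat A$ are nonzero invariant zeros. Let $\Pi$ be a projector onto $X$, and put $F=\hat A\Pi$. By (MP), there is $h\ge1$ with $\|F^h\|<1$. Give each agent the private rows
$$\Theta^j\xi=\big(F^t\Pi\chi(\xi)\big)_{0\le t<h},$$
omitting them if $X=\{0\}$.

By (P2), equation (8) holds as follows. Block $t<h-1$ copies the agent's own previous block $t+1$, and the last block is $F^h$ times its own previous block $0$. Then $|\Lambda|^h$ is block diagonal with blocks $|F^h|$, so $|\Lambda|$ is Schur stable.

On $S^i$, the state equals $\Pi\chi$ at depths zero and one. At depth three, the state and the previous input equal $F\Pi\chi$ and $K\Pi\chi$. Lemma 3 gives the design, and only its basic rows, at most $q$ per agent, are broadcast. ∎

### D. Proof of Theorem 2

Lemma 2 gives (b)⇒(a).

*Failure of (c) implies the lower bound, and hence failure of (a).* Put
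$$P^i=\{x\in X:\ \|x\|\le1,\ \ \|B_\pi x\|\le1\text{ for all }\pi\text{ entering }i\}.$$
Some $P^i$ contains a nonzero vector, and $B_jP^i\subseteq P^j$ for $j\in\mathcal N_i$. We show that $(r+k\delta)P^i\subseteq\mathcal E^i_k$ along the zero trajectory, for all $i$ and $k\ge0$.

By (9), for each agent $j$, every state in $X=A^jX$ can be completed to a pair that nulls $j$. This proves the case $k=0$.

For $k\ge1$, take $x\in P^i$ and $j\in\mathcal N_i$. By induction, $x'=(r+(k-1)\delta)B_jx$ lies in $\mathcal E^j_{k-1}$. The pair $(x',K^jx')$ nulls $j$, and with $w=\delta x$ it leads to the state $(r+k\delta)x\in X$. So that state lies in $U^j_k(\mathcal E^j_{k-1})$ for every $j\in\mathcal N_i$. Lemma 1 now gives the lower bound.

*(c)⇒(b).* Recall that $S^i=X$ for all $i$. If $X=\{0\}$, apply Lemma 3 with no extra rows. Otherwise, compactness of the unit sphere of $X$ gives $h$ such that
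$$\max\{\|B_\pi x\|:\pi\text{ enters }i,\ |\pi|\le h\}\ge2\|x\|\qquad\text{for all }i\text{ and }x\in X,$$
where $|\pi|$ is the length of $\pi$. Each coordinate of $x$ is thus a linear functional of $(B_\pi x)_\pi$ of norm at most $1/2$. By the Hahn–Banach theorem, there are matrices $\Gamma^i_\pi$ with
$$x=\sum_{\pi\text{ enters }i,\ |\pi|\le h}\Gamma^i_\pi B_\pi x\qquad(x\in X),\tag{13}$$
such that every row of $[\Gamma^i_\pi]_\pi$ has absolute sum at most $1/2$.

Let $\Pi$ be a projector onto $X$. Let $\Theta^j$ consist of the blocks $B_\pi\Pi$ for all walks of length at most $h$ whose first element is $j$. For $x\in X$ and $x^+=A^jx$, there are two cases.

- If $\pi=(j,\pi')$ with $\pi'$ nonempty, then $B_\pi\Pi x^+=B_{\pi'}\Pi x$, which is a block of a neighbor of $j$.
- If $\pi=(j)$, then $B_\pi\Pi x^+=x$, which we expand by (13) with $i=j$.

This defines $\Lambda$ in (8). Put $\theta=2^{1/h}$, and let the vector $\omega$ have entry $\theta^{|\pi|}$ on each row of block $\pi$. Then $|\Lambda|\omega\le\theta^{-1}\omega$, where the second case uses $\theta^h/2=1$. So $|\Lambda|$ is Schur stable. Equation (13) also recovers the state on $S^i$, and Lemma 3 applies. ∎

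### E. Proof of Lemma 4

The quadratic encoding of words is classical (see [12]). The rank-one reset and the reduction to two matrices come from [11]. We make the reset idempotent, so that it is the limit of the powers of an invertible matrix. Singular matrices arise in a similar way as limits of invertible flows in [13].

*Encoding.* Take the alphabet $\{1,2\}$ and read words as integers in base 3. This encoding is injective. For an index word $\sigma=m_1\cdots m_t$, let $\alpha$ and $\beta$ be the values of $a_{m_1}\cdots a_{m_t}$ and $b_{m_1}\cdots b_{m_t}$. Put
$$s(\sigma)=(1,\alpha,\beta,\alpha^2,\alpha\beta,\beta^2,2^{-t})^\top .$$
Appending an index acts affinely on $\alpha$ and on $\beta$, with positive slopes. Hence $s(\sigma m)=T_ms(\sigma)$, where $T_m$ is rational and lower triangular with positive diagonal. With $\gamma=(1,0,0,-1,2,-1,-1)^\top$, define
$$g(\sigma)=\gamma^\top s(\sigma)=1-(\alpha-\beta)^2-2^{-t}.$$
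This is zero for the empty word $\varepsilon$, positive for solutions, and negative for all other words.

Let $\kappa=6\max_m\|T_m\|$, so that $|g(\sigma)|\le\kappa^t$. Define
$$W_m=\operatorname{diag}(1,T_m/\kappa)\quad(1\le m\le5),\qquad u=\begin{bmatrix}1\\ s(\varepsilon)\end{bmatrix},\qquad \nu=\begin{bmatrix}1\\ \gamma\end{bmatrix},$$
and $W_\sigma=W_{m_t}\cdots W_{m_1}$. Then $\|W_m\|\le1$ and
$$\varphi(\sigma):=\nu^\top W_\sigma u=1+\kappa^{-t}g(\sigma).$$
So $\varphi(\sigma)>1$ for solutions, and $\varphi(\sigma)\in[0,1]$ otherwise.

Since $\nu^\top u=1$, the matrix $J=u\nu^\top$ is idempotent. Put $W_0=(I+J)/2$. It is invertible, and
$$W_0^t=J+2^{-t}(I-J)\longrightarrow J .$$

*No solution.* Every product of $W_1,\dots,W_5,J$ that contains $J$ equals $W_\sigma JW_{\sigma'}$ times a product of values of $\varphi$. So all products of these six matrices have norm at most $\max(1,\|J\|)$. Products of $W_0,\dots,W_5$ are convex combinations of such products and $I$, so they obey the same bound.

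*Passing to a quotient.* Let $V$ be the largest subspace of $\ker\nu^\top$ that is invariant under $W_0,\dots,W_5$. It is computable by rational linear algebra. Replace $\mathbb R^8$ by $\mathbb R^8/V$, keeping the same symbols. The induced matrices are rational and invertible, $\varphi$ is unchanged, and boundedness is preserved. In the quotient, every $x\ne0$ has a product $W$ with $\nu^\top Wx\ne0$.

*A solution $\sigma$ exists.* The closure of the orbit of $x\neq0$ is invariant under every $W_m$, and hence under $J$. It therefore contains
$$(JW_\sigma)^tJWx=\varphi(\sigma)^t(\nu^\top Wx)\,u$$
for all $t$. So the orbit is unbounded.

*Two matrices.* Let $B_1=\operatorname{diag}(W_0,\dots,W_5)$, and let $B_2$ shift the six blocks cyclically. Every product of $B_1,B_2$ is a block permutation matrix whose nonzero blocks are products of the $W_m$. This gives (i). Any product of the $W_m$ can be applied to any chosen block of a vector, by repeatedly shifting that block to the required position and applying $B_1$. This gives (ii).

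For (iii), suppose that $B_1x=B_2x=\mu x$ with $x\neq0$. The shift forces $|\mu|=1$, and it forces all blocks of $x$ to be nonzero multiples of one vector $x_*$. Hence $W_mx_*=\mu x_*$ for all $m$. The eigenvalues of $W_0$ lie in $\{1,1/2\}$, so $\mu=1$ and $x_*$ is a multiple of $u$. Then $W_1u=u$, so $g$ vanishes on the one-letter word $1$. But that value is an integer minus $1/2$, a contradiction. ∎

### F. Proof of Lemma 5

Let $\mathcal W^i_k$ consist of the windows with three properties:

- entries at negative times vanish;
- the remaining entries obey the noise-free dynamics, and the oldest of them has its state in $P$;
- the entry at time $k-b\ge0$ nulls $\mathcal N_i^{b+1}$.

Then $\mathcal W^i_{-1}=\{0\}$. We show that $\mathcal W^i_k\subseteq U^j_k(\mathcal W^j_{k-1})$ for $k\ge0$ and $j\in\mathcal N_i$.

The two sensors are at distance $2\ell+1$, so $\mathcal N_j^\ell$ contains exactly one sensor $s$. Given $\xi\in\mathcal W^i_k$, prepend an entry at time $k-\ell$. Take zero if $k<\ell$. Otherwise, take the pair that the hypothesis supplies for $s$ and the oldest state of $\xi$. Then delete the newest entry.

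The result lies in $\mathcal W^j_{k-1}$. Indeed, the new entry nulls $\mathcal N_j^\ell$, and the retained entries satisfy the third property because $\mathcal N_j^{b+1}\subseteq\mathcal N_i^{b+2}$. The deleted entry nulls $j$ and follows the one before it. For $k=0$, this uses that $P$ lies in the unit box.

By induction, $\mathcal W^i_k\subseteq\mathcal E^i_k$. Finally, let $x\in P$ and $d$ satisfy $C^1x+H^1d=0$. Extend $(x,d)$ backwards from time $k$, using the hypothesis for agent 1 and zeros at negative times. This gives an element of $\mathcal W^1_k$ whose newest state is $x$. ∎

### G. Proof of Theorem 3

Take $B_1,B_2$ from Lemma 4, and place the two sensors of (11) at the ends of $\mathcal P_\ell$. Each agent is within $\ell\le2$ hops of a sensor whose feedthrough matrix is invertible. So (R2) holds, and (R0) holds if $\ell=0$.

An invariant zero would satisfy $d=zx$ and $x=zB_1x=zB_2x$ with $x\ne0$. Lemma 4(iii) excludes this.

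We show that a stable observer exists if the correspondence instance has a solution, and that otherwise no observer converges for $\delta=0$. For $\ell=0$, every nonempty sequence of agents is a walk, so this follows from Theorem 2 and Lemma 4. Now let $\ell\in\{1,2\}$.

*No solution.* Let $P$ be the set of $x$ with $\|Bx\|\le1$ for every product $B$ of $B_1,B_2$, including $I$. By Lemma 4(i), $P$ is a neighborhood of the origin. It satisfies the hypothesis of Lemma 5 with $(x',d')=(B_sx,x)$. By Lemmas 1 and 5, the state estimate of agent 1 contains $P$ at all times.

*A solution exists.* Let $\mathcal Z_t$ be the exact depth-zero set that two adjacent sensors would compute from the same outputs. By the case $\ell=0$, it satisfies (3). Any state can be completed to a pair that fits a given sensor. Hence $\mathcal Z_0$ is the initial box, and
$$\mathcal Z_t=\bigcap_{s=1,2}\{d+w:\ x\in\mathcal Z_{t-1},\ (x,d)\text{ fits }s\text{ at time }t-1,\ \|w\|\le\delta\}.\tag{14}$$

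Consider the exact depth-$\ell$ observer. Divide the path into two halves, and let $i_s$ be the middle agent in the half of sensor $s$. By Lemma 1, the oldest entry of any window held in that half fits $s$.

We claim that the oldest state of every window in $\mathcal E^{i_s}_k$ lies in $\mathcal Z_t$, whenever $t=k-\ell+1\ge0$. This is clear for $t=0$. For $t\ge1$, the window has predecessors at both middle agents. By induction, their oldest states lie in $\mathcal Z_{t-1}$, and their oldest entries fit sensors 1 and 2, respectively. So (14) proves the claim.

Now take any agent $i$ in the half of $s$, and any element of $\mathcal E^i_k$. Choose predecessors along a walk that stays in this half, reaches $i_s$ within $\ell$ steps, and then remains there. This gives a candidate trajectory that fits $s$ up to time $k-\ell+1\ge k-1$. Its state at time $t_0=\max(k-2\ell+1,0)$ lies in $\mathcal Z_{t_0}$.

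For $0\le t\le k-1$, its difference from the true trajectory satisfies
$$\|\Delta x_{t+1}\|\le\|B_s^{-1}\|\,(\|\Delta x_t\|+2\delta)+2\delta .$$
At most three such steps lead from $t_0$ to $k$, which gives (3). Proposition 2 completes the proof. ∎

### H. Proof of Theorem 4

Necessity follows from Proposition 3. For sufficiency, take any element of $\mathcal E^i_k$ and repeatedly choose predecessors at agent $i$ itself. This gives a candidate trajectory $\zeta'$ whose windows satisfy $\xi'_t\in\mathcal E^i_t$ for $-1\le t\le k$.

By Lemma 1, $\zeta'$ fits $\mathcal N_i$ up to time $k$ and $\mathcal N_i^2$ up to time $k-1$. By the claim in Appendix A, it remains to show that it fits every agent $j$ with tolerance $O(\delta)$ up to time $k-N$.

Choose $i=j_0,j_1,\dots,j_m=j$ with $j_{a+1}\in\mathcal N_{j_a}$ and $m<N$. We prove by induction on $a$ that
$$\mathcal E^{j_a}_t\text{ contains a window within }O(\delta)\text{ of }\xi'_t,\qquad-1\le t\le k-a.\tag{15}$$
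The case $a=0$ is immediate.

Assume (15), and let $-1\le t\le k-a-1$. Take a window in $\mathcal E^{j_a}_{t+1}$ within $O(\delta)$ of $\xi'_{t+1}$, and let $(\zeta''_{t-2},\zeta''_{t-1},\zeta''_t)\in\mathcal E^{j_{a+1}}_t$ be a predecessor. Its last two entries are within $O(\delta)$ of $\zeta'_{t-1}$ and $\zeta'_t$. It remains to bound
$$(\Delta x,\Delta d)=\zeta''_{t-2}-\zeta'_{t-2}.$$
This is zero if $t<2$, so let $t\ge2$.

By Lemma 1, $\zeta''_{t-2}$ fits $\mathcal N^2_{j_{a+1}}$. By (15) at time $t$, the pair $\zeta'_{t-2}$ is within $O(\delta)$ of the oldest entry of a window in $\mathcal E^{j_a}_t$. That entry fits $\mathcal N^3_{j_a}\supseteq\mathcal N^2_{j_{a+1}}$. This is the step that needs depth three. It follows that
$$C^l\Delta x+H^l\Delta d=O(\delta)\qquad(l\in\mathcal N^2_{j_{a+1}}).$$
The two states at time $t-1$ are within $O(\delta)$ of each other, so also
$$f(x''_{t-2},0)-f(x'_{t-2},0)+G\Delta d=O(\delta).$$
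Reversibility at agent $j_{a+1}$ gives $\Delta x=O(\delta)$. Hence $G\Delta d$ and the vectors $H^l\Delta d$ above are $O(\delta)$. Condition (R2) with $d'=0$ then gives $\Delta d=O(\delta)$, which completes the induction.

The induction has fewer than $N$ steps, so its constants do not depend on $t$ or $k$. For $a=m$, the newest entry of the window in (15) fits $j$. So $\zeta'_t$ fits $j$ with tolerance $O(\delta)$ for $t\le k-m$. ∎

### I. Proof of Proposition 4

*(i)* Put $e=x-x'$ and $\Delta g=g(x,0)-g(x',0)$. Let
$$a=e+\tau\Delta g+\tau G_0d,\qquad b^j=C^je+H^jd$$
be the vectors on the right side of (10). Then
$$H^j(\tau d)=\tau(b^j-C^je),\qquad C^jG_0(\tau d)+H^j(-d)=C^j(a-\tau\Delta g)-b^j .$$
Let $\epsilon=\|a\|+\max_{j\in\mathcal N_i^2}\|b^j\|$. Condition (R2) for $G_0$ gives $\|\tau d\|\le c_1(\epsilon+\tau\|e\|)$, with $c_1$ independent of $\tau\le1$. Substituting this into $e=a-\tau\Delta g-\tau G_0d$ gives $\|e\|\le c_2(\epsilon+\tau\|e\|)$, with $c_2$ also independent of $\tau$. So (10) holds once $c_2\tau\le1/2$.

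*(ii)* Write the state as $x=(\alpha,\beta)$, and let the two sensors measure $\alpha$ and $\beta$. Set $p=0$ and $f(x,w)=\psi(\alpha+\beta)+w$, where
$$\psi(t)=\big(\max(\sin2\pi t,0)^2,\ \max(-\sin2\pi t,0)^2\big).$$
This map is $C^1$ with bounded Jacobian, and $f(0,0)=0$. Condition (R2) is vacuous, and (CD) holds because the two outputs together measure the state.

Let $P=([0,1]\times\{0\})\cup(\{0\}\times[0,1])$. Every point of $P$ equals $\psi(t)$ for some $t\in[0,1]$. It therefore has the predecessors $(0,t)$ and $(t,0)$ in $P$, which null the first and the second sensor, respectively. By Lemmas 1 and 5, for the noise-free zero trajectory and the unit initial box, the state estimate of agent 1 contains $\{0\}\times[0,1]$ at all times. ∎
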